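\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\amb}{\mathrm{amb}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Law}{Law}

\title{Exact Wasserstein Asymptotics for Ambient and Latent Smoothing on Data Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian noise can be added to a sample from an $m$-dimensional manifold in $\R^D$ either directly or in the latent space of an encoder--decoder pair. Lee and Luo bounded the resulting squared Wasserstein errors from above and compared the bounds, leaving the ordering of the errors open. We study the errors themselves. For a fixed sample, we give an upper bound that holds at every bandwidth and is exact to first order. Under a transversality condition we also find the exact second-order coefficient. For independent samples and every $m\ge2$, we prove matching lower bounds that are uniform in the sample size, the ambient and latent dimensions, and the decoder Jacobians. The optimal ambient bandwidth has order $n^{-1/m}/D$, with no logarithmic correction even on surfaces. Among accurate, tangentially isometric decoders of controlled curvature, there is a sharp threshold: latent smoothing has the smaller optimized error when the normal energy of the decoder Jacobian is below $D-m$, and the larger one when it is above.
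\end{abstract}

\section{Introduction}

Many data sets have far fewer degrees of freedom than coordinates. A common model is a distribution $\mu$ on an $m$-dimensional manifold $M\subset\R^D$, observed through $\hat\mu_n=\frac1n\sum_i\delta_{x_i}$. A simple generator encodes the observations by $f:\R^D\to\R^d$, adds noise, and decodes by $g:\R^d\to\R^D$. Its error is
\[
F(\sigma)=W_2^2\Big(g_\#\big((f_\#\hat\mu_n)*\mathcal N(0,\sigma^2\mathbf I_d)\big),\,\mu\Big).
\]
Ambient smoothing is the case $f=g=\mathrm{id}$, with error $F_{\amb}$. We ask how much noise should be added, and in which space.

The main theorem of \citet[Theorem~3]{LL} states that, for a fixed sample and sufficiently small $\sigma$,
\begin{equation}\label{eq:LL}
F(\sigma)\le\mathcal E_{\mathrm{const}}-\Gamma_{\mathrm{eff}}\,\sigma+\beta_{\mathrm{lat}}\sigma^2+O(\sigma^3).
\end{equation}
They select a bandwidth by minimizing the quadratic, and they compare its minimum with that of a similar ambient bound. As they point out, this does not order the actual errors. There is no lower bound, the selected bandwidth is not known to be in the range of validity, and the constant term uses geodesic distance. In fact $\mathcal E_{\mathrm{const}}>F(0)$ always (Section~\ref{sec:main}), so \eqref{eq:LL} does not decide whether smoothing reduces the error.

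We work instead with the Laguerre cells of the unsmoothed transport problem. To first order, noise spreads each atom over its own cell. To second order, neighboring cells exchange mass. The main difficulty is to control this exchange uniformly in $n$. On a surface the cells are typically much farther from their atoms than the sample spacing $n^{-1/2}$, so a bound on the total transport cost is too coarse.

\subsection{Summary of Contributions}
\begin{itemize}
\item We replace \eqref{eq:LL} by a bound that holds for all $\sigma$ and has the exact value and slope at zero. It needs no isometry assumption on the encoder (Theorem~\ref{thm:first}).
\item We compute the exact coefficient of $\sigma^2$ when the cells meet transversally (Theorem~\ref{thm:second}).
\item For independent samples and $m\ge2$, we prove two-sided bounds with constants independent of $n$, $d$ and $D$. They allow decoders fitted to the sample (Theorem~\ref{thm:uniform}).
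\item We deduce the optimal bandwidth, the optimal gain, and a sharp criterion for ordering the true latent and ambient errors (Theorem~\ref{thm:order}).
\end{itemize}

\subsection{Related Work}

\paragraph{Smoothing under Wasserstein Loss.}
The closest work is \citet{LL}, from which we take the model. Their experiments suggest the scaling $n^{-1/m}/D$ proved here. \citet{Divol} obtains minimax rates with kernel estimators on manifolds. \citet{DNW} study small noise when both measures are discrete and both are smoothed.

\paragraph{Derivatives of Transport Costs.}
The formula for $F'(0+)$ is an instance of the directional derivative of $W_2^2$ along a plan \citep{Gigli,CSS}. We include its short proof, and we estimate the slope by the arithmetic--geometric mean argument familiar from transport proofs of functional inequalities \citep{CNV}. The facet weights in Theorem~\ref{thm:second} also occur in second derivatives with respect to the dual weights and positions of atoms \citep{KMT,GKL}, and in semi-discrete entropic expansions \citep{ANS}. In those problems the atoms remain atoms. Here each one spreads out, and a separate transport potential appears in every cell.

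\paragraph{Random Matching.}
For the uniform law on a surface, $\E W_2^2(\hat\mu_n,\mu)$ has order $(\log n)/n$ \citep{AST}. On the flat two-dimensional torus, \citet{GHO} show that the optimal map is nevertheless close to a translation down to the sample spacing. \citet{Feng} uses cell-radius estimates on higher-dimensional flat tori. Proposition~\ref{prop:key} follows the principle of Goldman, Huesmann and Otto. It is less quantitative, but it covers curved manifolds, nonconstant densities and the ambient cost. Its proof uses compactness and a counting argument of the type used for greedy lattice animals \citep{CGGK}.

\subsection{Organization of the Paper}
Notation and standard facts are in Section~\ref{sec:setup}, the results in Section~\ref{sec:main}, and their proofs in Section~\ref{sec:proofs}. The appendix proves three elementary sampling estimates.

\section{Problem Setup and Geometric Foundations}\label{sec:setup}

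\paragraph{Submanifold Geometry.}
Throughout, $M\subset\R^D$ is a smooth, compact, connected $m$-dimensional submanifold without boundary, of reach $\tau$. The target $\mu=\rho\vol$ has a smooth density with $0<\rho\le\rho_{\max}$. The distance $W_2$ uses the Euclidean cost, and $W:=W_2(\hat\mu_n,\mu)$. When $D$ varies, $M$ is fixed and is included isometrically in larger Euclidean spaces.

Let $P_x$ and $P_x^\perp$ be the tangent and normal projections at $x$. For $x,y\in M$ one has $|P_x^\perp(y-x)|\le|y-x|^2/(2\tau)$ \citep{Federer} and $\|P_x-P_y\|_{\op}\le|x-y|/\tau$ \citep[Corollary~3]{BLW}. Hence
\begin{equation}\label{eq:chord}
|P_x^\perp(y-y')|\le\frac{2R}{\tau}|y-y'|
\qquad\text{if }y,y'\in M\text{ and }|y-x|,|y'-x|\le R.
\end{equation}

\paragraph{Noise Model.}
The encoder is arbitrary. The decoder is $C^2$ with bounded second derivative. Write $y_i=g(f(x_i))$ and $J_i=J_g(f(x_i))$, and set
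\begin{align*}
\delta^2&=\frac1n\sum_i|y_i-x_i|^2, & G&=\tfrac12\sqrt{d(d+2)}\,\sup\|D^2g\|_{\op},\\
S&=\frac1n\sum_i\|J_i\|_{\mathrm F}^2, & S^\perp&=\frac1n\sum_i\|P_{x_i}^\perp J_i\|_{\mathrm F}^2.
\end{align*}
The tangential covariance $\Sigma_i=P_{x_i}J_iJ_i^\top P_{x_i}$ is regarded as an operator on $T_{x_i}M$. For ambient smoothing, $\delta=G=0$, $S=D$, $S^\perp=D-m$ and $\Sigma_i=\mathbf I_m$.

\paragraph{Couplings and Cells.}
A \emph{coupling} is a law of $(I,\xi,Y)$ in which $I$ is uniform on $\{1,\dots,n\}$, $\xi\sim\gamma:=\mathcal N(0,\mathbf I_d)$ is independent of $I$, and $Y\sim\mu$. Couplings form a weakly compact set. Fix optimal Kantorovich weights $a_i$ for the transport between $\frac1n\sum_i\delta_{y_i}$ and $\mu$, and define on $M$
\begin{equation}\label{eq:cells}
v(y)=\min_j\big(\tfrac12|y-y_j|^2-a_j\big),\qquad
\ell_i(y)=\tfrac12|y-y_i|^2-a_i-v(y)\ge0 .
\end{equation}
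The Laguerre cells are $V_i=\{\ell_i=0\}$. By duality, every coupling satisfies
\begin{equation}\label{eq:slack}
\E|Y-y_I|^2=F(0)+2\E\ell_I(Y).
\end{equation}
The largest correlation between the noise and the cells is
\begin{equation}\label{eq:Gamma}
\Gamma=\max\big\{\E\ip{Y}{J_I\xi}:\ \text{couplings with }Y\in V_I\text{ a.s.}\big\}\ge0.
\end{equation}

\paragraph{Standard Facts.}
We use Kantorovich duality, with attainment for continuous costs on compact spaces, and the following results \citep{Villani,McCann,Figalli}. For a convex function, $D^2$ denotes the almost everywhere defined Hessian. Its trace is at most the distributional Laplacian.
\begin{itemize}
\item[(F1)] For compactly supported $\nu$, the coupling of $\gamma$ and $\nu$ with largest correlation is unique. It is given by the gradient of a convex function $\phi$. If $\nu$ has a density, then $\gamma=\nu(\nabla\phi)\det D^2\phi$ almost everywhere.
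\item[(F2)] The Monge--Amp\`ere measure $E\mapsto|\partial U(E)|$ of a convex function $U$ is weakly continuous under locally uniform convergence. Its absolutely continuous part has density $\det D^2U$.
\end{itemize}

\section{Main Theoretical Bounds}\label{sec:main}

We begin with an arbitrary fixed sample.

\begin{theorem}[Latent Bound at Every Bandwidth]\label{thm:first}
For all $\sigma\ge0$,
\begin{equation}\label{eq:upper}
F(\sigma)\le\Big(\sqrt{F(0)-2\Gamma\sigma+S\sigma^2}+G\sigma^2\Big)^2,
\qquad\text{and}\qquad F'(0+)=-2\Gamma.
\end{equation}
If the $\Sigma_i$ are invertible and $\kappa=\max_i\|J_i\|_{\op}\|\Sigma_i^{-1/2}\|_{\op}$, then
\begin{equation}\label{eq:slope}
\Gamma\ge\frac{m\,\min_i(\det\Sigma_i)^{1/(2m)}}{\sqrt{2\pi e}\,(n\rho_{\max})^{1/m}}
\left[1-6\Big(\frac{\kappa(W+2\delta)}{\tau}\Big)^{2/3}\right].
\end{equation}
\end{theorem}

To compare with \eqref{eq:LL}, let $\rho_\parallel$, $\eps_{\mathrm{iso}}$ and $L_{\mathrm{orth}}$ be the tangential gain, isometry defect and orthogonal expansion factor of \citet{LL}. Their hypotheses give
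\[
\Sigma_i\succeq(\rho_\parallel-\eps_{\mathrm{iso}})_+^2\mathbf I_m,\qquad
S\le m(\rho_\parallel+\eps_{\mathrm{iso}})^2+L_{\mathrm{orth}}^2(d-m).
\]
Their constant is $\mathcal E_{\mathrm{const}}=(W_0+\delta)^2+\eps_{\mathrm{iso}}W_0^2$, where $W_0$ is the geodesic analogue of $W$. Near a point farthest from the origin, $M$ contains no line segment. Geodesics ending there are longer than their chords, so $W<W_0$. Thus $F(0)\le(W+\delta)^2<\mathcal E_{\mathrm{const}}$, and \eqref{eq:upper} implies \eqref{eq:LL} with a positive margin. When $\delta=\eps_{\mathrm{iso}}=0$, the factor before the bracket in \eqref{eq:slope} is at least $\Gamma_{\mathrm{eff}}$. So the guaranteed slope $2\Gamma$ is at least twice theirs in the limit $\kappa W/\tau\to0$.

For the second-order term we assume:
\begin{itemize}
\item[(T)] At every $y\in M$, the vectors $P_yy_j$ with $y\in V_j$ are affinely independent. Each $J_i^\top$ is injective on $V_i$.
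\end{itemize}
The first part says that the cells meet transversally. By Sard's theorem it holds for almost every weight vector, and we assume it at the optimal one. The second part is automatic for ambient smoothing.

Under (T), the cells overlap in null sets and have mass $1/n$. By (F1), the maximizer in \eqref{eq:Gamma} is unique and satisfies $J_I^\top Y=\nabla\phi_I(\xi)$, with $\phi_i$ convex and $\phi_i(0)=0$. For functions $\psi_i\in C(V_i)$, put
\[
\mathcal Q(\psi)=\sum_{i<j}\int_{V_i\cap V_j}\frac{(\psi_i-\psi_j)^2}{|P_y(y_i-y_j)|}\,\rho\,d\mathcal H^{m-1}(y).
\]

\begin{theorem}[Exact Second-Order Expansion]\label{thm:second}
Assume {\rm(T)}, and let $\phi_i^*$ be the Legendre transform of $\phi_i$. Then $y\mapsto\phi_i^*(J_i^\top y)$ agrees almost everywhere on $V_i$ with some $w_i\in C(V_i)$, and
\[
F(\sigma)=F(0)-2\Gamma\sigma+(S-H-\mathcal R)\sigma^2+o(\sigma^2),
\]
where
\[
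\mathcal R=\min_{c\in\R^n}\mathcal Q(w+c),\qquad
H=\E\big\langle Y-y_I,\,D^2g(f(x_I))[\xi,\xi]\big\rangle,
\]
and the expectation is under the maximizer in \eqref{eq:Gamma}.
\end{theorem}

Here $S$ is the injected variance, $H$ is the effect of decoder curvature, and $\mathcal R\ge0$ is the saving from mass exchanged between cells. Condition (T) is used nowhere else.

An expansion at a fixed sample does not locate the optimal bandwidth, because its remainder depends on the sample. The next theorem removes this dependence. Put
\[
r=n^{-1/m},\qquad \bar F(\sigma)=W_2^2\big(\Law(x_I+\sigma J_I\xi),\mu\big),
\]
and let $\bar\Gamma$ be \eqref{eq:Gamma} with the sites $x_i$ in place of $y_i$. Taylor's theorem and $\E|\xi|^4=d(d+2)$ give
\begin{equation}\label{eq:lin}
\big|F(\sigma)^{1/2}-\bar F(\sigma)^{1/2}\big|\le\delta+G\sigma^2 .
\end{equation}

\begin{theorem}[Uniform Two-Sided Bounds]\label{thm:uniform}
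Let $m\ge2$ and let $x_1,\dots,x_n$ be independent with law $\mu$. For each $\eps\in(0,1)$, the following holds with probability at least $1-C_\eps n^{-2}$. For all $d$ and $D$, all matrices with $\|J_i\|_{\op}\le1$, and all $\sigma\ge0$, one has $\bar\Gamma\le Cr$ and
\begin{gather}
-\eps r\sigma-C_\eps\sigma^2\ \le\ \bar F(\sigma)-\big(W^2-2\bar\Gamma\sigma+S\sigma^2\big)\ \le\ 0,\label{eq:two}\\
\bar F(\sigma)\ \ge\ W^2-C_\eps r\sigma+(S^\perp-\eps-C_\eps\sigma)\sigma^2.\label{eq:normal}
\end{gather}
Here $C$ depends only on $(M,\rho)$, and $C_\eps$ only on $(M,\rho,\eps)$.
\end{theorem}

The condition $\|J_i\|_{\op}\le1$ only fixes the unit of $\sigma$. Estimate \eqref{eq:two} gives sharp constants when $S$ is large, and \eqref{eq:normal} gives sharp orders even in codimension one.

Now let $n\to\infty$, and allow $D,d,f,g$ to depend on $n$ and on the sample, subject to
\begin{equation}\label{eq:regime}
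\max_i\big(\|J_i\|_{\op}+\|\Sigma_i^{-1}\|_{\op}\big)=O(1),\qquad GW=o(S),\qquad \delta W=o(r^2/S).
\end{equation}
The last two conditions make decoder curvature and reconstruction error negligible relative to the gain. The $J_i$ describe $g$ only near the encoded points, so we optimize over
\[
0\le\sigma\le c_0\min\{1,\sqrt S/G\},
\]
where $c_0>0$ is any sufficiently small constant independent of $n$. Let $\sigma^*$ be any minimizer of $F$ on this interval. The gain is $\mathcal G=W^2-F(\sigma^*)$. For ambient smoothing, define $\sigma^*_{\amb}$ and $\mathcal G_{\amb}$ by minimizing over all $\sigma\ge0$.

\begin{theorem}[Optimal Bandwidth and Ordering of the Errors]\label{thm:order}
Let $m\ge2$ and let $x_1,x_2,\dots$ be independent with law $\mu$. Almost surely, the following hold for every sequence satisfying \eqref{eq:regime}.
\begin{enumerate}
\item[(i)] If $\liminf S^\perp>0$, then $\sigma^*\asymp n^{-1/m}/S$ and $\mathcal G\asymp n^{-2/m}/S$. In particular,
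\[
\sigma^*_{\amb}\asymp n^{-1/m}/D,\qquad \mathcal G_{\amb}\asymp n^{-2/m}/D.
\]
\item[(ii)] If $S\to\infty$, at any rate, then $\sigma^*\sim\bar\Gamma/S$ and $\mathcal G\sim\bar\Gamma^2/S$.
\item[(iii)] Suppose $\max_i\|\Sigma_i-\rho_\parallel^2\mathbf I_m\|_{\op}\to0$ for a constant $\rho_\parallel>0$, and let $\vartheta=S^\perp/(\rho_\parallel^2(D-m))$. For all large $n$,
\[
\begin{aligned}
F(\sigma^*)&<F_{\amb}(\sigma^*_{\amb})&&\text{if }\limsup\vartheta<1,\\
F(\sigma^*)&>F_{\amb}(\sigma^*_{\amb})&&\text{if }\liminf\vartheta>1.
\end{aligned}
\]
If $S,D\to\infty$, then $\mathcal G/\mathcal G_{\amb}\sim\rho_\parallel^2D/S$.
\end{enumerate}
\end{theorem}

For example, suppose the decoder maps $m$ latent directions conformally onto the tangent space with gain $\rho_\parallel$, and the other $d-m$ into the normal space with gain $L_{\mathrm{orth}}$. The threshold is then
\[
L_{\mathrm{orth}}^2(d-m)=\rho_\parallel^2(D-m).
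\]
It involves neither the density nor the curvature of $M$.

\section{Proof of Main Theorems}\label{sec:proofs}

All four proofs use the function
\[
\Psi(\sigma)=\max_{\text{couplings}}\E\big[\sigma\ip{Y}{J_I\xi}-\ell_I(Y)\big].
\]
It is convex, with $\Psi(0)=0$ and $\Gamma\sigma\le\Psi(\sigma)=O(\sigma)$. Expanding the square and using \eqref{eq:slack} gives
\begin{equation}\label{eq:identity}
W_2^2\big(\Law(y_I+\sigma J_I\xi),\mu\big)=F(0)-2\Psi(\sigma)+S\sigma^2 .
\end{equation}
A maximizer at $\sigma$ is a competitor at $2\sigma$, so it satisfies
\begin{equation}\label{eq:double}
\E\ell_I(Y)\le\Psi(2\sigma)-2\Psi(\sigma)\le\Psi(2\sigma).
\end{equation}

\subsection{Proof of the Bound at Every Bandwidth}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
The variables $g(f(x_I)+\sigma\xi)$ and $y_I+\sigma J_I\xi$ differ by at most $G\sigma^2$ in $L^2$. With \eqref{eq:identity}, this proves the inequality in \eqref{eq:upper}. By \eqref{eq:double}, every weak limit of maximizers as $\sigma\downarrow0$ has $Y\in V_I$. Hence $\Psi(\sigma)/\sigma\to\Gamma$, which gives the derivative.

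For \eqref{eq:slope}, first let $\nu$ be compactly supported in $\R^m$ with density at most $b$, and let $\eta$ have the standard Gaussian density $\gamma_m$. Integration by parts, the arithmetic--geometric mean inequality and (F1) show that the maximal correlation is
\begin{equation}\label{eq:amgm}
\E\ip{\nabla\phi(\eta)}{\eta}\ge m\,\E\big(\det D^2\phi(\eta)\big)^{1/m}
\ge mb^{-1/m}\int\gamma_m^{1+1/m}\ge\frac{mb^{-1/m}}{\sqrt{2\pi e}} .
\end{equation}
Put $\beta=(W+2\delta)/\tau$ and $t=(\beta^2/\kappa)^{1/3}$. We may assume that the bracket in \eqref{eq:slope} is positive, so $4\kappa t<1$. Take $(I,Y)$ with $Y\in V_I$. Then $\|Y-x_I\|_{L^2}\le\beta\tau$, so the numbers $p_i=\Prob(|Y-x_i|>t\tau\mid I=i)$ have average at most $\beta^2/t^2$.

Given $I=i$, the vector $\eta=\Sigma_i^{-1/2}P_{x_i}J_i\xi$ is standard Gaussian in $T_{x_i}M$, and $\ip{y}{\E[J_i\xi\mid\eta]}=\ip{A_iy}{\eta}$, where
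\[
A_i=\Sigma_i^{1/2}\big(P_{x_i}+B_iP_{x_i}^\perp\big),\qquad
B_i=\Sigma_i^{-1}P_{x_i}J_iJ_i^\top,\qquad \|B_i\|_{\op}\le\kappa .
\]
By \eqref{eq:chord} and $\kappa\ge1$, the map $P_{x_i}+B_iP_{x_i}^\perp$ multiplies distances in $M\cap\{|y-x_i|\le t\tau\}$ by at least $1-4\kappa t$. Conditionally on $I=i$ and on $Y$ lying in this set, $A_iY$ therefore has density at most
\[
\frac{n\rho_{\max}}{(1-p_i)(1-4\kappa t)^m(\det\Sigma_i)^{1/2}} .
\]
On this event, couple $A_iY$ optimally with $\eta$, and draw $\xi$ from its conditional law given $\eta$. Off this event, draw $\xi$ independently. The resulting coupling is admissible in \eqref{eq:Gamma}. Now \eqref{eq:slope} follows from \eqref{eq:amgm} and
\[
(1-4\kappa t)\,\frac1n\sum_i(1-p_i)^{1+1/m}\ge1-4\kappa t-2\beta^2/t^2=1-6(\kappa\beta)^{2/3}.\qedhere
\]
\end{proof}

\subsection{Proof of the Second-Order Expansion}

In this subsection, constants may depend on the sample and the decoder. For functions $\psi_1,\dots,\psi_n$ on $M$, define
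\[
\mathcal B(\psi)=\sum_i\int_{V_i}\max_j(\psi_j-\psi_i-\ell_j)\,d\mu\ge0 .
\]

\begin{lemma}[Boundary Layer]\label{lem:layer}
Assume {\rm(T)}. If the supremum norms and Lipschitz constants of the $\psi_j$ are at most $\eps$, then $\mathcal B(\psi)=\frac12\mathcal Q(\psi)+O(\eps^3)$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Use a smooth partition of unity. Near a point lying in exactly the cells $i,j_1,\dots,j_k$, the functions $t_l=\ell_{j_l}-\ell_i$ have independent gradients $P_y(y_i-y_{j_l})$. They extend to coordinates in which $V_i=\{t_1,\dots,t_k\ge0\}$. For small $\eps$, the integrand there is $\max_l(\psi_{j_l}-\psi_i-t_l)_+$.

Replacing the maximum by a sum costs $O(\eps^3)$, since two terms are positive only on a set of measure $O(\eps^2)$. Freezing $\psi$ and the smooth weight at $t_l=0$ also costs $O(\eps^3)$. Finally, $\int_0^\infty(a-t)_+\,dt=a_+^2/2$. Apply the coarea formula and add the contributions from the two sides of each facet.
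\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
\emph{Step 1: duality.} Let $K=\log(1/\sigma)$, and let $\gamma_K$ be $\gamma$ conditioned on $|\xi|\le K$. Since $W_1(\gamma,\gamma_K)=O(\sigma^3)$, replacing $\gamma$ by $\gamma_K$ changes $\Psi(\sigma)$ and $\Gamma$ by $O(\sigma^3)$. Call the new values $\Psi_K$ and $\Gamma_K$. For continuous $u_1,\dots,u_n$, set
\[
u_i^\sharp(y)=\max_{|\xi|\le K}\big(\ip{y}{J_i\xi}-u_i(\xi)\big),\qquad
\mathcal D(u)=\sum_i\Big(\frac1n\int u_i\,d\gamma_K+\int_{V_i}u_i^\sharp\,d\mu\Big).
\]
Kantorovich duality reads
\[
\Gamma_K=\min_u\mathcal D(u),\qquad \Psi_K=\min_u\big(\sigma\mathcal D(u)+\mathcal B(\sigma u^\sharp)\big).
\]
In both problems, $u_i$ can be taken to be a supremum of affine functions with slopes in $J_i^\top M$. It is then convex and $C$-Lipschitz. The functional $\mathcal D$ is unchanged when a constant is subtracted from any $u_i$. Write minimizers of the two problems as $\hat u$ and $u-c$, where $\hat u_i(0)=u_i(0)=0$, $c\in\R^n$ and $c_1=0$. The functions $\hat u_i^\sharp$ and $u_i^\sharp$ are bounded by $CK$ and are $CK$-Lipschitz. For every $c'\in\R^n$,
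\begin{equation}\label{eq:sandwich}
\mathcal B\big(\sigma(u^\sharp+c)\big)\le\Psi_K-\sigma\Gamma_K\le\mathcal B\big(\sigma(\hat u^\sharp+c')\big).
\end{equation}

With $c'=0$, the right side is $O(\sigma^2K^2)$. In particular, $\mathcal D(u)$ and $\mathcal D(\hat u)$ both tend to $\Gamma$. If $V_i$ meets $V_j$, then (T) gives $\mu\{y\in V_i:\ell_j(y)\le t\}\ge C^{-1}\min(t,1)$. So if $c_j-c_i$ exceeds a large multiple of $K$, the left side of \eqref{eq:sandwich} is at least $C^{-1}t\min(t,1)$ with $t=\sigma(c_j-c_i)$. This forces $|c_j-c_i|\le CK$. As $M$ is connected, $|c|\le CK$.

\emph{Step 2: convergence up to the facets.} We claim that $u_i^\sharp$ and $\hat u_i^\sharp$ converge uniformly on $V_i$ to the same function $w_i$. Under a coupling attaining $\Psi_K$, the index $I$ maximizes $\sigma(u_j^\sharp(Y)+c_j)-\ell_j(Y)$ over $j$, and $\xi$ attains the maximum defining $u_I^\sharp(Y)$. Thus, outside a set of $y$ of measure $O(\sigma K)$, the event $Y\in V_i$ forces $I=i$. In that case, almost surely,
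\[
|u_i^\sharp(Y)|+|\nabla u_i^\sharp(Y)|\le C|\xi| .
\]
On the exceptional set the bound $CK$ holds. Hence $u_i^\sharp$ is bounded in $W^{1,m+1}(V_i)$. The same argument applies to $\hat u_i^\sharp$, without an exceptional set. Each $V_i$ is a compact manifold with corners, so both families are precompact in $C(V_i)$ by Morrey's embedding.

Along a subsequence, let $u_i\to\tilde\phi_i$ locally uniformly and $u_i^\sharp\to w_i$ uniformly on $V_i$. Then $\tilde\phi_i(\xi)+w_i(y)\ge\ip{y}{J_i\xi}$ on $\R^d\times V_i$. Since $\mathcal D(u)\to\Gamma$, equality holds almost surely under the maximizer in \eqref{eq:Gamma}. Therefore $\nabla\tilde\phi_i=\nabla\phi_i$ almost everywhere, so $\tilde\phi_i=\phi_i$ and $w_i=\phi_i^*(J_i^\top\cdot)$ almost everywhere. This identifies the limit, and the same reasoning applies to $\hat u$.

The map $\psi\mapsto\min_c\mathcal Q(\psi+c)^{1/2}$ is a seminorm, continuous in the supremum norm. Apply Lemma~\ref{lem:layer} with $\eps=C\sigma K$ in \eqref{eq:sandwich}, taking $c'$ to attain $\mathcal R$. This gives
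\begin{equation}\label{eq:Psi2}
\Psi(\sigma)=\Gamma\sigma+\tfrac12\mathcal R\sigma^2+o(\sigma^2).
\end{equation}

\emph{Step 3: decoder curvature.} For a coupling $\pi$, let $H(\pi)$ be the expectation defining $H$. It is bounded and weakly continuous in $\pi$. By Taylor's theorem and dominated convergence, uniformly in $\pi$,
\begin{align*}
\E|Y-g(f(x_I)+\sigma\xi)|^2={}&F(0)-2\E\big[\sigma\ip{Y}{J_I\xi}-\ell_I(Y)\big]\\
&+(S-H(\pi))\sigma^2+o(\sigma^2).
\end{align*}
Minimizers of the left side attain $\Psi(\sigma)$ up to $O(\sigma^2)$. Any couplings with this property, including exact maximizers, converge to the unique maximizer in \eqref{eq:Gamma}. Hence $F(\sigma)=F(0)-2\Psi(\sigma)+(S-H)\sigma^2+o(\sigma^2)$, and \eqref{eq:Psi2} finishes the proof.
\end{proof}

\subsection{Regularity of the Empirical Transport Potential}

From now on $m\ge2$, and $v,\ell_i,V_i,\Psi$ refer to the sites $x_i$. Thus $\bar F=W^2-2\Psi+S\sigma^2$. In this subsection and the next, $c$ and $C$ depend only on $(M,\rho)$. Balls $B(x,s)$ are closed geodesic balls, and $dx$ is Riemannian volume.

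Cut $M$ into finitely many bi-Lipschitz cubes and subdivide them dyadically. This gives nested partitions $\mathcal P_k$, $k\ge0$, whose members have diameter at most $C2^{-k}$, volume comparable to $2^{-km}$, and $2^m$ children. For $\mathcal A\subset\mathcal P_k$, let $T(\mathcal A)$ consist of the members of $\mathcal A$ and all their ancestors.

\begin{lemma}[Sampling Estimates]\label{lem:sample}
Fix $\alpha>0$. With probability at least $1-Cn^{-2}$, the sample points are distinct and, for every $k$ with $2^{-k}\ge r$:
\begin{itemize}
\item[\rm(E1)] $\sum_{Q\in\mathcal P_k}|\hat\mu_n(Q)-\mu(Q)|\le C(2^kr)^{m/2}+n^{-1/4}$;
\item[\rm(E2)] $\hat\mu_n(\bigcup\mathcal A)\le C2^{-km}|T(\mathcal A)|$ for every $\mathcal A\subset\mathcal P_k$;
\item[\rm(E3)] the fraction of sample points within Euclidean distance $\alpha r$ of another one is at most $C\alpha^m+n^{-1/4}$.
\end{itemize}
\end{lemma}

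The proof is in the appendix. The rest of the argument is deterministic, and we assume these properties. Choose $b_i\in V_i$ and define
\[
h_i(\zeta)=\max_{y\in M}\big(\ip{y-b_i}{\zeta}-\ell_i(y)\big),\qquad
e_i(R)=\frac1R\max_{|\zeta|\le R}\Big(h_i(\zeta)-\tfrac12|P_{x_i}\zeta|^2\Big).
\]
Both are nonnegative, and $e_i\le\diam M$. Centering at $b_i$ removes the displacement between an atom and its cell. Our goal is the following estimate.

\begin{proposition}[Growth of the Potential at the Sample Points]\label{prop:key}
For every $\eps>0$ there are $A$ and $n_\eps$, depending only on $(M,\rho,\eps)$, such that for $n\ge n_\eps$,
\[
\frac1n\sum_i\big(e_i(R)-Ar\big)_+\le\eps R+AR^2\qquad\text{for all }R\ge r .
\]
\end{proposition}

For $x,y\in M$, put
\[
\varphi(x)=\max_{y\in M}\big(v(y)-\tfrac12|x-y|^2\big),\qquad \ell(x,y)=\varphi(x)+\tfrac12|x-y|^2-v(y)\ge0 .
\]
Then $\ell(x_i,\cdot)=\ell_i$. The functions $\varphi$ and $-v$ are $C$-Lipschitz and $C$-semiconvex. If $\ell(x,y)=0$, then $P_x(y-x)\in\partial\varphi(x)$.

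There is a deterministic sequence $\omega_n\to0$ such that
\begin{equation}\label{eq:near}
\tfrac12|x-y|^2\le\ell(x,y)+\omega_n .
\end{equation}
Indeed, along any sequence of samples satisfying (E1) we have $W\to0$. Normalize $\min v=0$ and pass to uniform limits of $\varphi$ and $v$. Since $\varphi\ge v$ and $\int\varphi\,d\hat\mu_n-\int v\,d\mu=-W^2/2$, the two limits coincide. They satisfy $v(y)-v(x)\le\frac12|x-y|^2$ and so are constant. This proves \eqref{eq:near}.

Consequently $\partial\varphi=o(1)$ uniformly, and each cell lies within $o(1)$ of its site. For large $n$, \eqref{eq:chord} gives $P_y(x_i-x_j)\ne0$ on $V_i\cap V_j$ when $i\ne j$. So the overlaps are null and $\mu(V_i)=1/n$.

For $u\in\{\varphi,-v\}$, let $\theta_u(x,s)$ be the diameter in $\R^D$ of $\bigcup_{x'\in B(x,s)}\partial u(x')$. Choose $C$ so that the measure $\lambda_u=\Delta_Mu+C\vol$ is at least $\vol$. Its mass is bounded. We have
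\begin{equation}\label{eq:osc}
\theta_u(x,s)\le Cs^{1-m}\lambda_u(B(x,4s))\quad(s\le c),\qquad
\int\theta_u(x,s)\,dx\le Cs\quad(s>0).
\end{equation}
For the first bound, add a quadratic in normal coordinates to make $u$ convex. The total variation of its Hessian is then at most $C\lambda_u$. Poincar\'e's inequality bounds its $L^1$ distance from an affine function on the ball of radius $4s$, and the interior Lipschitz estimate for convex functions gives the claim. The second bound follows by integration, and is trivial for $s>c$.

Write $\theta=\theta_\varphi$ and $\lambda=\lambda_\varphi$. Fix a smooth radial probability density $\chi$ on $\R^m$, positive on $\{|z|\le4\}$ and supported in $\{|z|<5\}$. For small $s$, set
\[
q_s(x)=s^{-m}\int\chi\big(\exp_x^{-1}(x')/s\big)\,\Delta_M\varphi(dx').
\]
Then
\begin{equation}\label{eq:q}
q_s\ge-C,\qquad s^{-1}\theta(x,s)+s^{-m}\lambda(B(x,4s))\le C(1+|q_s(x)|).
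\end{equation}
Moreover $\int q_s\,dx\to0$ as $s\to0$, uniformly in the sample, because $\Delta_M\varphi$ has zero mass and bounded total variation.

\begin{lemma}[Flatness above the Sample Spacing]\label{lem:flat}
For every $\eps>0$ there is $K=K(M,\rho,\eps)$ such that
\[
\int\big(|q_s(x)|+s^{-1}\theta(x,s)\big)\,dx\le\eps\qquad\text{whenever }Kr\le s\le1/K .
\]
\end{lemma}

\begin{proof}
It suffices to prove convergence to zero along any sequence of samples and scales with $s\to0$ and $s/r\to\infty$. Choose $k$ with $r\ll2^{-k}\ll s$, and let
\[
\operatorname{disc}(x)=s^{-m}\sum_{Q\in\mathcal P_k,\ Q\cap B(x,7s)\ne\emptyset}|\hat\mu_n(Q)-\mu(Q)| .
\]
By (E1), $\int\operatorname{disc}\to0$. Call a sequence of points $x$ \emph{good} if $\operatorname{disc}(x)\to0$ and $\theta(x,7s)=O(s)$. By \eqref{eq:osc} and Markov's inequality, any sequence of sets with volumes bounded below contains a good sequence. We claim that good sequences satisfy
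\begin{equation}\label{eq:claim}
\liminf q_s(x)\ge0,\qquad\text{and}\qquad q_s(x)\to0\ \Longrightarrow\ \theta(x,s)=o(s).
\end{equation}
The first assertion shows that $(q_s)_-\to0$ in measure. Since $q_s\ge-C$ and $\int q_s\to0$, it follows that $q_s\to0$ in $L^1$. The second assertion then shows that $\theta(\cdot,s)/s\to0$ in measure, and \eqref{eq:q} upgrades this to $L^1$.

To prove \eqref{eq:claim}, we may pass to subsequences. Let $X(z)=\exp_x(sz)$ for $|z|<7$, choose $p\in\partial\varphi(x)$, and put
\[
U(z)=s^{-2}\big[\varphi(X(z))-\varphi(x)-s\ip pz\big]+\tfrac12(1+\eta)|z|^2 .
\]
By \eqref{eq:near}, only points with $|y-x|=o(1)$ matter in the maximum defining $\varphi(X(z))$. For these, the Hessian of $z\mapsto|X(z)-y|^2/(2s^2)$ is $\mathbf I_m+o(1)$. Thus $U$ is convex for a suitable $\eta\to0$. Its gradients are bounded because $\theta(x,7s)=O(s)$. So a subsequence converges uniformly to a convex function $U_\infty$.

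If $x_i=X(z_i)$, then $\partial U(z_i)$ contains a translate of $s^{-1}(D\exp_x)_{sz_i}^\top V_i$. By \eqref{eq:chord} and $\mu(V_i)=1/n$, this set has volume $(1+o(1))/(n\rho(x)s^m)$. The Monge--Amp\`ere measure of $U$ is therefore at least
\[
\frac{1-o(1)}{n\rho(x)s^m}\sum_i\delta_{z_i}.
\]
This tends vaguely to Lebesgue measure on $\{|z|<7\}$, because $\operatorname{disc}(x)\to0$. By (F2), $\det D^2U_\infty\ge1$ almost everywhere. Hence $\Delta U_\infty\ge m\,dz$.

The rescaled metric is Euclidean up to $O(s^2)$ in $C^1$, so the linear term $s^{-1}\ip pz$ has Laplacian $O(s)$ in that metric. Integrating by parts gives
\[
q_s(x)\to\int\chi\,(\Delta U_\infty-m\,dz)\ge0 .
\]
If the limit is zero, then $\Delta U_\infty=m$ on $\{|z|<4\}$. There $U_\infty$ is smooth, and equality in the arithmetic--geometric mean inequality forces $D^2U_\infty=\mathbf I_m$. The subgradients of $U$ then converge uniformly on $\{|z|\le1\}$ to $z$ plus a constant. Since $\partial\varphi=o(1)$, passing from coordinates to vectors in $\R^D$ changes the oscillation of $\partial\varphi$ by $o(s)$. Thus $\theta(x,s)=o(s)$.
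\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\emph{Step 1: all scales.} We first show that, for suitable $A$ and large $n$,
\begin{equation}\label{eq:volume}
\int(\theta(x,s)-Ar)_+\,dx\le C\eps s+As^{3/2}\qquad(s>0).
\end{equation}
Take $K$ from Lemma~\ref{lem:flat}. That lemma covers $Kr\le s\le1/K$, and \eqref{eq:osc} covers $s>1/K$. Suppose $s<Kr$, and put $s_0=6Kr$. Let $E=\{\theta(\cdot,s)>Ar\}$ and let $E'$ be its $4s$-neighborhood. Any point $x$ within $Kr$ of $E'$ has $\theta(x,s_0)>Ar$. If $A/K$ is large, \eqref{eq:q} then gives $|q_{s_0}(x)|>1$. By Fubini's theorem and \eqref{eq:q},
\[
\lambda(E')\le Cs_0^{-m}\int_{\{|q_{s_0}|>1\}}\lambda(B(x,s_0))\,dx\le C\int|q_{s_0}|\le C\eps .
\]
Finally, \eqref{eq:osc} gives $\int_E\theta(x,s)\,dx\le Cs\lambda(E')$. This proves \eqref{eq:volume}.

\emph{Step 2: from volume to sample points.} The potential depends on the sample, so this step needs the uniformity in (E2). For $Q\in\mathcal P_j$, let
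\[
\Theta(Q)=\sup_{x\in Q}\big(\theta(x,2^{-j})-Ar\big)_+ .
\]
This does not decrease from a cube to its parent. Also $\Theta(Q)\le(\theta(x',C2^{-j})-Ar)_+$ for every $x'\in Q$. Suppose $2^{-k}\ge r$. Apply (E2) to $\{Q\in\mathcal P_k:\Theta(Q)>t\}$ and integrate over $t>0$. Using \eqref{eq:volume}, we obtain
\begin{align*}
\frac1n\sum_i\big(\theta(x_i,2^{-k})-Ar\big)_+
&\le C2^{-km}\sum_{j\le k}\sum_{Q\in\mathcal P_j}\Theta(Q)\\
&\le C\sum_{j\le k}2^{-(k-j)m}\big(\eps2^{-j}+A2^{-3j/2}\big)\\
&\le C\big(\eps2^{-k}+A2^{-3k/2}\big).
\end{align*}
The last inequality uses $m\ge2$. Round $s$ up to a dyadic number, use Young's inequality, and enlarge $A$. Since $\theta$ is bounded, this gives
\begin{equation}\label{eq:points}
\frac1n\sum_i\big(\theta(x_i,s)-Ar\big)_+\le C\eps s+As^2\qquad(s\ge r).
\end{equation}

\emph{Step 3: from $\theta$ to $e_i$.} Suppose $\eta:=\sqrt{R+\omega_n}$ is small. Let $|\zeta|\le R$ and let $y$ attain $h_i(\zeta)$. As $h_i\ge0$, we have $\ell_i(y)\le CR$. By \eqref{eq:near}, both $y$ and $b_i$ are within $C\eta$ of $x_i$. By \eqref{eq:chord}, there is $w\in T_{x_i}M$ with
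\[
\ip{y-b_i}{w}=\ip{y-b_i}{\zeta},\qquad |w-P_{x_i}\zeta|\le C\eta R\le R .
\]
Put $x'=\exp_{x_i}w$. From $\ell(x',y)\ge0$ and $|x'-x_i-w|\le CR^2$, we get
\[
\ell_i(y)\ge\varphi(x_i)-\varphi(x')+\ip{y-x_i}{w}-\tfrac12|w|^2-C\eta R^2 .
\]
Since $P_{x_i}(b_i-x_i)\in\partial\varphi(x_i)$, integration along the geodesic gives
\[
\varphi(x')-\varphi(x_i)\le\ip{b_i-x_i}{w}+2R\,\theta(x_i,2R)+C\eta R^2 .
\]
Combining these bounds yields $e_i(R)\le2\theta(x_i,2R)+C\eta R$. With \eqref{eq:points}, this proves the proposition, with $C\eps$ in place of $\eps$, for $R$ below a constant depending on $\eps$. For larger $R$, use $e_i\le\diam M$ and enlarge $A$.
\end{proof}

\subsection{Proof of the Uniform Two-Sided Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
By enlarging $C_\eps$, we may assume that $n$ is large. Let $\Pi$ project onto the span of $M-M$, whose dimension $D_0$ depends only on $M$. Put $Z=\Pi J_I\xi$. Let $\Pi_i$ project onto a subspace of $\R^d$ of dimension $\min(d,D_0)$ containing the row space of $\Pi J_i$, and put $N=1+|\Pi_I\xi|$. Then $|Z|\le N$, the variable $N$ is independent of $I$, and its moments are bounded in terms of $M$. Since $\E[\xi\mid I]=0$,
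\[
\Psi(\sigma)=\max\E\big[\sigma\ip{Y-b_I}{Z}-\ell_I(Y)\big]
\le\tfrac12(S-S^\perp)\sigma^2+\sigma\,\E\big[Ne_I(\sigma N)\big].
\]
For $\sigma\ge r$, condition on $N$ and apply Proposition~\ref{prop:key}. For $\sigma<r$, use $\Psi(\sigma)\le(\sigma/r)\Psi(r)$ and $S-S^\perp\le m$. In both cases,
\[
\Psi(\sigma)\le\tfrac12(S-S^\perp)\sigma^2+C\eps\sigma^2+C_\eps(r\sigma+\sigma^3).
\]
This proves \eqref{eq:normal}, after renaming $\eps$. Taking $\eps=1$, and using the trivial bound $\Psi(\sigma)\le C\sigma$ when $\sigma\ge1$, we also get
\begin{equation}\label{eq:rough}
\Psi(\sigma)\le C(r\sigma+\sigma^2).
\end{equation}
Thus $\bar\Gamma\le Cr$. The upper bound in \eqref{eq:two} is $\Psi\ge\bar\Gamma\sigma$. By \eqref{eq:rough}, the lower bound follows once we find $t_\eps>0$ such that
\begin{equation}\label{eq:goal}
\Psi(\sigma)\le(\bar\Gamma+C\eps r)\sigma\qquad\text{for }\sigma=tr,\quad 0<t\le t_\eps .
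\end{equation}
Take a maximizing coupling at $\sigma=tr$, with $t\le1$. By \eqref{eq:double} and \eqref{eq:rough}, $\E\ell_I(Y)\le Ctr^2$. Let $\Omega=\{Y\notin V_I\}$ and $p=\Prob(\Omega)$.

\emph{Little mass changes cell.} Let $y\in V_j$ and $w\in T_yM$ with $|w|=s$. Since $P_y(x_j-y)\in\partial(-v)(y)$,
\[
0\le\ell_i(\exp_yw)\le\ell_i(y)-\ip{x_i-x_j}{w}+s\,\theta_{-v}(y,s)+Cs^2 .
\]
Optimize the direction of $w$, take $s=\sqrt t\,r$, and use \eqref{eq:osc}. If $j(Y)$ is the index of the cell containing $Y$, this gives
\[
\E\big|P_Y(x_I-x_{j(Y)})\big|\le C\sqrt t\,r .
\]
If $\ell_I(Y)\le c$, then \eqref{eq:near} and \eqref{eq:chord} give $|x_I-x_{j(Y)}|\le2|P_Y(x_I-x_{j(Y)})|$. On $\Omega$ we have $j(Y)\ne I$. So (E3) and Markov's inequality yield
\begin{equation}\label{eq:p}
p\le C\alpha^m+n^{-1/4}+C\sqrt t/\alpha+Ct .
\end{equation}

\emph{Returning this mass is cheap.} The measure $\mu|_{V_i}-\Prob(Y\in\cdot\,,I=i,\Omega^c)$ is nonnegative and has mass $\Prob(I=i,\Omega)$. On $\Omega\cap\{I=i\}$, draw $Y'$ independently from its normalization. Off $\Omega$, set $Y'=Y$. Then $(I,\xi,Y')$ is a coupling with $Y'\in V_I$, so
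\[
\Psi(\sigma)/\sigma\le\bar\Gamma+\E\big[\mathbf 1_\Omega\ip{Y-Y'}{Z}\big].
\]
By the definitions of $h_i$ and $e_i$,
\[
r\ip{Y-Y'}{Z}\le\ell_I(Y)+h_I(rZ)+h_I(-rZ)\le\ell_I(Y)+r^2N^2+2rNe_I(rN).
\]
Write $e_I\le Ar+(e_I-Ar)_+$, with $A\ge1$ from Proposition~\ref{prop:key}. That proposition and the Cauchy--Schwarz inequality give
\[
\E\big[\mathbf 1_\Omega\ip{Y-Y'}{Z}\big]\le Cr\big(t+A\sqrt p+\eps+Ar\big).
\]
The constant $A$ does not depend on $\alpha$. In \eqref{eq:p}, choose first $\alpha$ small, then $t_\eps$ small, then $n$ large. The right side becomes at most $C\eps r$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of the Bandwidth Law and the Ordering}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
By Borel--Cantelli, almost surely the estimates of the last two subsections hold eventually for each rational $\eps$. Constants may now depend on the bounds in the hypotheses. We have $S\ge c$ and $W\to0$. Also $W\ge cr$, since $n$ balls of radius $cr$ carry at most half of $\mu$. The proof of \eqref{eq:slope}, with sites $x_i$, and Theorem~\ref{thm:uniform} give $\bar\Gamma\asymp r$.

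By \eqref{eq:regime}, $\delta=o(r/S)$. Together with \eqref{eq:lin} and $\bar F^{1/2}\le W+\sqrt S\sigma$, this gives, on the allowed interval,
\begin{equation}\label{eq:error}
|F(\sigma)-\bar F(\sigma)|\le o\big(r^2/S+S\sigma^2\big)+4\,\frac{G\sigma}{\sqrt S}\,S\sigma^2 .
\end{equation}
If $\sigma=O(r/S)$, then $G\sigma/\sqrt S\to0$. Such bandwidths are therefore allowed, and for them the error is $o(r^2/S)$. Taking $\sigma=\bar\Gamma/S$ in \eqref{eq:two} gives
\begin{equation}\label{eq:gain}
\mathcal G\ge(1-o(1))\bar\Gamma^2/S\ge cr^2/S .
\end{equation}

(i) Since $S\le S^\perp+C$, the hypothesis gives $S^\perp\ge cS$. Fix $\eps$ small and then $c_0$ small. By \eqref{eq:normal} and \eqref{eq:error}, throughout the interval,
\[
W^2-F(\sigma)\le Cr\sigma-cS\sigma^2+o(r^2/S).
\]
With \eqref{eq:gain}, this forces $\sigma^*\asymp r/S$ and $\mathcal G\asymp r^2/S$. For ambient smoothing, $M$ has positive codimension in its affine hull. So $x_I+\sigma\Pi\xi$ is at distance at least $c\sigma$ from $M$ with probability at least $1/2$, and $F_{\amb}(\sigma)\ge c\sigma^2$. Since $W\to0$, the unrestricted minimizers eventually lie in the interval.

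(ii) For $\sigma=O(r/S)$ and $S\to\infty$, estimates \eqref{eq:two} and \eqref{eq:error} give
\[
F(\sigma)=W^2-\bar\Gamma^2/S+S(\sigma-\bar\Gamma/S)^2+o(r^2/S).
\]
Both assertions follow from this and (i).

(iii) Rescale the latent variable so that $\rho_\parallel=1$. Let $Z',N',\Psi_{\amb}$ be the ambient versions of $Z,N,\Psi$. Given $I$, the two noises can be coupled so that $P_{x_I}Z=\Sigma_I^{1/2}P_{x_I}Z'$. For $\sigma\le Cr$, glue this to a coupling attaining $\Psi(\sigma)$. Then
\[
\Psi(\sigma)-\Psi_{\amb}(\sigma)\le\sigma\,\E\ip{Y-b_I}{Z-Z'},\qquad \E\ell_I(Y)\le Cr^2 .
\]
The event $\{\ell_I(Y)>\sqrt r\}$ has probability $O(r^{3/2})$. By H\"older's inequality it contributes $O(r^{9/8})$ to the first expectation. On its complement, \eqref{eq:near} and \eqref{eq:chord} give
\[
|\ip{Y-b_I}{Z-Z'}|\le o(1)\,(N+N')\,|Y-b_I| .
\]
The definition of $e_i$ gives
\[
rN|Y-b_I|\le\ell_I(Y)+\tfrac12r^2N^2+rNe_I(rN),
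\]
and the right side has expectation $O(r^2)$. The same holds with $N'$. Exchanging the roles of the two noises, we conclude that $\Psi(\sigma)-\Psi_{\amb}(\sigma)=o(r\sigma)$, uniformly in $0<\sigma\le Cr$. Hence, in this range,
\begin{equation}\label{eq:compare}
\bar F(\sigma)=F_{\amb}(\sigma)+(S-D)\sigma^2+o(r\sigma).
\end{equation}
Letting $\sigma\downarrow0$ shows that the two values of $\bar\Gamma$ differ by $o(r)$. With (ii), this gives the ratio of the gains.

Finally, $S-D=(\vartheta-1)(D-m)+o(1)$. Suppose $\liminf\vartheta>1$. Then $S-D\ge cS$. Evaluating \eqref{eq:compare} and \eqref{eq:error} at $\sigma^*\asymp r/S$ gives $F_{\amb}(\sigma^*)\le F(\sigma^*)-cr^2/S$.

Suppose instead that $\limsup\vartheta<1$, so that $D-S\ge cD$. It suffices to treat subsequences on which either $S/D\to0$ or $S\asymp D$. In the first case, \eqref{eq:gain} and (i) give $\mathcal G/\mathcal G_{\amb}\to\infty$. In the second, evaluating at $\sigma_{\amb}^*\asymp r/D$ gives $F(\sigma^*_{\amb})\le F_{\amb}(\sigma^*_{\amb})-cr^2/D$.
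\end{proof}

\section{Conclusion}

The error of latent smoothing is governed by the Laguerre cells of the sample. Their correlation with the decoded noise gives the slope, and the exchange of mass across their facets enters at second order. For independent samples this description yields the optimal bandwidth and a sharp threshold between latent and ambient smoothing.

Three limitations remain. Theorem~\ref{thm:second} assumes (T). Theorems~\ref{thm:uniform} and~\ref{thm:order} exclude curves, and their constants come partly from compactness and are not explicit. When $S^\perp\to0$, Theorem~\ref{thm:order}(iii) still orders the errors, but we do not determine the optimal latent bandwidth.

\appendix
\section{Sampling Estimates}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $k_n$ be the largest $k$ with $2^{-k}\ge r$. The sum in (E1) has expectation at most $\sqrt{|\mathcal P_k|/n}\le C(2^kr)^{m/2}$. It changes by at most $2/n$ when one point moves. The fraction in (E3) has expectation at most $C\alpha^m$, and it changes by at most $C/n$. Indeed, the other points whose status changes are mutually $\alpha r$-separated and lie within $\alpha r$ of the old or new position. The bounded differences inequality and a union bound over $k\le k_n$ prove (E1) and (E3).

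For (E2), fix $k\le k_n$. A nonempty family $\mathcal A$ is determined by $T(\mathcal A)$, which has $L\ge k+1$ elements. After adding a common root, $T(\mathcal A)$ is a rooted subtree of a tree of bounded degree. So there are at most $C^L$ choices. The count $n\hat\mu_n(\bigcup\mathcal A)$ is binomial with mean at most $Cn2^{-km}L$. For large $C_1$, it exceeds $t=C_1n2^{-km}L$ with probability at most $e^{-t}$. Since $n2^{-km}\ge2^{k_n-k}$,
\[
t\ge C_1\max\{L,k_n+1\}\ge\tfrac12C_1\big(L+m^{-1}\log_2n\big).
\]
For $C_1$ large enough, the sum over $\mathcal A$ and $k$ is at most $Cn^{-2}$.
\end{proof}

\end{document}
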